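# A One-Induction Proof of the Shenoy–Shafer Propagation Theorem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives a short proof of the propagation theorem of Shenoy and Shafer [1988]. The theorem concerns a valuation that factorizes on a finite Markov tree. It says that if marginalization and combination obey four axioms, then two local message-passing rules run to completion and produce the marginal at every vertex. We assume only those four axioms, and we let the rules fire in any order.

The idea can be seen on a path with vertices 1, 2, 3 and factors $A_1,A_2,A_3$. Start from the output at vertex 1, and repeatedly replace a message by the valuations from which it is computed:

$$A_1\otimes M^{2\to1},\qquad A_1\otimes A_2\otimes M^{3\to2},\qquad A_1\otimes A_2\otimes A_3 .$$

Each expression is a marginal of the next, so the output is correct. The terms of each can be computed from the terms of the next, so the output is actually produced. On a general tree, one induction proves both facts for all vertices. It needs no root, elimination order, schedule, or modified factorization.

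The identity carried by the induction is known for probabilities, and the closest earlier argument is that of Dawid [1992], for a scheme that uses division. Our simplification is to apply the induction to the final contents of memory. This removes time from the argument and makes a separate proof of completion unnecessary.

Section 2 fixes our terms for trees. Section 3 states the axioms, proves the theorem, and compares the proof with earlier ones. Sections 4 and 5 verify the axioms for probabilities and for belief functions on finite frames.

## 2. Some Concepts Concerning Trees

The material in this section is standard. Markov trees are also called join trees or junction trees, and hypertrees are also called acyclic hypergraphs; see Maier [1983].

**Trees.** A *tree* is a finite non-empty graph in which any two vertices are joined by exactly one path. We write $\mathcal N_i$ for the set of neighbors of a vertex $i$. A non-empty set of vertices is *connected* if it contains the path between any two of its members.

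**Markov Trees.** Fix a finite set $\mathcal X$ of variables. A *Markov tree* is a tree with a set $h_i\subseteq\mathcal X$ at each vertex $i$, such that

$$h_i\cap h_k\subseteq h_j\quad\text{whenever $j$ lies on the path from $i$ to $k$.}\tag{2.1}$$

For a set $S$ of vertices, we write $h(S)=\bigcup\{h_i\mid i\in S\}$. Shenoy and Shafer also ask that the $h_i$ be distinct and non-empty, and that neighboring sets intersect. We will not need these conditions.

**Hypertrees.** The sets in a *hypertree* can be ordered $h_1,\dots,h_n$ so that each $k\ge2$ has a *branch* $b(k)<k$ with

$$h_k\cap(h_1\cup\dots\cup h_{k-1})\subseteq h_{b(k)}.$$

The following familiar fact is not used in our proof. It shows that a theorem about Markov trees covers every factorization on a hypertree.

*Proposition 2.1.* Joining each $k\ge 2$ to $b(k)$ arranges the sets of a hypertree in a Markov tree.

*Proof.* Suppose the first $k-1$ vertices form a Markov tree, and attach $k$. Each new path runs from $k$ through $b(k)$ to some $i<k$. We have $h_k\cap h_i\subseteq h_{b(k)}\cap h_i$, and this set is contained in $h_j$ for every $j$ on the path from $b(k)$ to $i$. ∎

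## 3. Local Computation from the Axioms

We first recall the framework of Shenoy and Shafer [1988]. We then state their scheme and prove that it works.

### 3.1. The Axioms

**Valuations.** To each $g\subseteq\mathcal X$ belongs a set of objects, the *valuations on $g$*.

**Marginalization and Combination.** A valuation $G$ on $g$ has, for each $h\subseteq g$, a *marginal* $G^{\downarrow h}$, which is a valuation on $h$. Valuations $G$ on $g$ and $H$ on $h$ have a *combination* $G\otimes H$, which is a valuation on $g\cup h$.

The following are assumed for all $G$ on $g$ and $H$ on $h$.

**Axiom A0:** $G^{\downarrow g}=G$.

**Axiom A1:** $G^{\downarrow a}=(G^{\downarrow b})^{\downarrow a}$ whenever $a\subseteq b\subseteq g$.

**Axiom A2:** $\otimes$ is commutative and associative.

**Axiom A3:** $(G\otimes H)^{\downarrow g}=G\otimes H^{\downarrow g\cap h}$.

We use A2 without comment to reorder and regroup combinations.

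### 3.2. The Propagation Theorem

**The Rules.** Take a Markov tree with a valuation $A_i$ on $h_i$ at each vertex $i$. Memory initially holds the $A_i$.

**Rule 1:** Let $j\in\mathcal N_k$. Once memory holds $M^{l\to k}$ for every $l\in\mathcal N_k-\{j\}$, add to it the *message*

$$M^{k\to j}=\Bigl(A_k\otimes\bigotimes_{l\in\mathcal N_k-\{j\}}M^{l\to k}\Bigr)^{\downarrow h_j\cap h_k}.$$

**Rule 2:** Once memory holds $M^{k\to i}$ for every $k\in\mathcal N_i$, print

$$A_i\otimes\bigotimes_{k\in\mathcal N_i}M^{k\to i}.$$

A combination over an empty index set is omitted, so no identity element is needed. The original Rule 1 writes $\downarrow h_j$, which must be read as $\downarrow h_j\cap h_k$ for the marginal to be defined.

A *run* fires instances of the rules in any order, each at most once, and stops when no further instance can fire. There are finitely many instances, so every run stops.

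**Inputs.** The *inputs* of a set $S$ of vertices are its own factors and the messages that enter it:

$$A_i\quad(i\in S),\qquad\qquad M^{k\to i}\quad(i\in S,\ k\in\mathcal N_i-S).$$

Inputs with different indices count separately, even when their values are equal. Thus Rule 2 prints the combination of the inputs of $\{i\}$.

*Theorem 3.1.* Assume A0–A3. Let $A_i$ be a valuation on $h_i$ for each vertex $i$ of a Markov tree, and let $A=\bigotimes_i A_i$. At the end of any run, every connected set $S$ has all its inputs in memory, and their combination is $A^{\downarrow h(S)}$.

In particular, taking $S=\{i\}$ for each $i$, Rule 1 fires in both directions on every edge, and Rule 2 prints $A^{\downarrow h_i}$ at every vertex.

*Proof.* We use induction on the number of vertices outside $S$. If there are none, the inputs are just the $A_i$, and the claim is A0.

Otherwise, choose neighbors $j\in S$ and $k\notin S$. The claim holds for the connected set $T=S\cup\{k\}$. Since $S$ is connected, the path from $k$ to any vertex of $S$ passes through $j$. So $j$ is the only neighbor of $k$ in $S$, and (2.1) gives $h(S)\cap h_k=h_j\cap h_k$.

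The inputs of $T$ are therefore those of $S$, with $M^{k\to j}$ replaced by the valuations from which Rule 1 computes it. The inputs of $T$ are all in memory and the run has stopped, so $M^{k\to j}$ is in memory too. Hence so are all the inputs of $S$.

Let $G$ combine the inputs of $S$ other than $M^{k\to j}$, and let $H$ combine the valuations that replace $M^{k\to j}$. Each $A_i$ is on $h_i$ and each message to $i$ is on a subset of $h_i$, so $G$ is on $h(S)$ and $H$ is on $h_k$. By the induction hypothesis, $A^{\downarrow h(T)}=G\otimes H$. Now A1, A3 and Rule 1 give, in turn,

$$A^{\downarrow h(S)}=(G\otimes H)^{\downarrow h(S)}=G\otimes H^{\downarrow h_j\cap h_k}=G\otimes M^{k\to j}.\qquad∎$$

**Earlier Proofs.** The earlier proofs known to us take one of three routes.

The first deletes twigs or leaves, as in Shenoy and Shafer [1988, 1990] and Shafer and Shenoy [1988]; see also Kohlas [2003] and Pouly and Kohlas [2011]. One fixes a target vertex and shows that the others can be deleted one at a time. Each deletion yields a smaller hypertree or Markov tree with a modified factorization. One then checks that the valuations arising in these smaller problems are the messages of the original problem, whichever target was chosen. Our last display uses A3 just as one deletion does. But our tree and factors never change, so there is no deletion order to find and no second computation to match with the first.

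The second route gives each message a closed form, as a marginal of the product of all factors on one side of its edge. Versions for sums and products appear in Aji and McEliece [2000], Koller and Friedman [2009, ch. 10] and Nuel [2012]. One shows that the branches at a vertex share variables only at that vertex, and then distributes marginalization over all the branches together. Since A3 concerns only two factors, deriving this step from the axioms takes a second induction. One must also show that every message is sent. We need none of these three steps.

The third route is closest to ours. Dawid [1992] calls a subtree *live* once it has received active flows from all its neighbors, and proves by induction over subtrees that a live subtree carries the correct marginal; see also Cowell, Dawid, Lauritzen and Spiegelhalter [1999, ch. 6]. We take the form of our induction from that argument. Its potentials are overwritten using division, so the proof follows the order of flows in time, and the existence of a complete schedule is proved separately. Our proof uses only that memory is closed under Rule 1 when the run stops. Any edge leaving $S$ will then serve, and completion comes from the same induction.

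The gain is thus the removal of auxiliary steps. We claim no new algebraic identity.

## 4. Propagation of Probabilities

We now check that Theorem 3.1 applies to factored probability distributions.

**Potentials.** Give each variable a finite non-empty frame of values. Let $\mathcal W_g$ be the product of the frames of the variables in $g$, with $\mathcal W_\varnothing$ a single point. For $x\in\mathcal W_g$ and $h\subseteq g$, let $x^{\downarrow h}$ be the restriction of $x$ to $h$. A *potential* on $g$ is a non-negative function on $\mathcal W_g$. We admit the zero function, so that combination is always defined.

**Marginalization and Combination.** Put

$$G^{\downarrow h}(y)=\sum\{G(x)\mid x^{\downarrow h}=y\},\qquad (G\otimes H)(x)=G(x^{\downarrow g})\,H(x^{\downarrow h}).$$

Axioms A0–A2 are immediate. For A3, both sides take at $x\in\mathcal W_g$ the value

$$G(x)\sum\{H(y)\mid y\in\mathcal W_h,\ y^{\downarrow g\cap h}=x^{\downarrow g\cap h}\}.$$

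So the theorem applies.

Shenoy and Shafer leave a combination undefined when it is identically zero. This never happens during a run if $A\ne0$. Indeed, $A^{\downarrow h_i}\neq0$ because marginalization preserves the total sum, and by the theorem every combination formed at $i$ is a factor of $A^{\downarrow h_i}$.

Local computation of probabilities was developed by Pearl [1986] and Lauritzen and Spiegelhalter [1988], among others. For pairwise potentials, the formula for the marginal on a connected set is stated by Tatikonda and Jordan [2002, Proposition 2.1]. Enlarging a connected set by one vertex is also the usual way to check consistency of the boundary laws of Zachary [1983].

## 5. Propagation of Belief Functions

For belief functions, we keep the finite frames of section 4 and postpone normalization to the end.

**Mass Functions.** A *mass function* on $g$ assigns a non-negative number to each non-empty subset of $\mathcal W_g$. Those of total mass one correspond to belief functions, through $\mathrm{Bel}(D)=\sum\{m(B)\mid\varnothing\ne B\subseteq D\}$. Write $[B]$ for the unit mass at $B$, and put $[\varnothing]=0$.

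**Marginalization and Combination.** For $B\subseteq\mathcal W_g$, $C\subseteq\mathcal W_h$ and $a\subseteq g$, let

$$B^{\downarrow a}=\{x^{\downarrow a}\mid x\in B\},\qquad B\bowtie C=\{x\in\mathcal W_{g\cup h}\mid x^{\downarrow g}\in B,\ x^{\downarrow h}\in C\}.$$

Define $[B]^{\downarrow a}=[B^{\downarrow a}]$ and $[B]\otimes[C]=[B\bowtie C]$, and extend linearly in each argument.

By linearity, it suffices to check the axioms for sets. Axioms A0 and A1 hold because they hold for restrictions of configurations. Axiom A2 holds because a join, however ordered or bracketed, consists of the configurations whose restrictions lie in all the given sets. For A3, both $(B\bowtie C)^{\downarrow g}$ and $B\bowtie C^{\downarrow g\cap h}$ consist of the members of $B$ that agree on $g\cap h$ with some member of $C$. So the theorem applies to mass functions.

**Normalization.** Dempster's rule [Shafer 1976] is $\otimes$ followed by rescaling to total mass one. It is defined when the result of $\otimes$ is non-zero. Suppose the $A_i$ have total mass one and their Dempster combination exists, so that $A\neq0$. As in section 4, no combination formed during a run vanishes.

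Positive scalars pass through both operations. A run that uses Dempster's rule therefore changes each message and each output only by a positive factor. Its output at $i$ has total mass one and is proportional to $A^{\downarrow h_i}$, so it is the marginal of the joint belief function.

Propagation of belief functions in Markov trees goes back to work including Shafer, Shenoy and Mellouli [1987], and the axioms were verified for them by Shafer and Shenoy [1988]. Lauritzen and Jensen [1997] treat belief functions in schemes that use division.

### References

Aji, S. M. and McEliece, R. J. (2000), The generalized distributive law, *IEEE Transactions on Information Theory*, **46**, 325-343.

Cowell, R. G., Dawid, A. P., Lauritzen, S. L. and Spiegelhalter, D. J. (1999), *Probabilistic Networks and Expert Systems*, Springer.

Dawid, A. P. (1992), Applications of a general propagation algorithm for probabilistic expert systems, *Statistics and Computing*, **2**, 25-36.

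Kohlas, J. (2003), *Information Algebras: Generic Structures for Inference*, Springer.

Koller, D. and Friedman, N. (2009), *Probabilistic Graphical Models: Principles and Techniques*, MIT Press.

Lauritzen, S. L. and Jensen, F. V. (1997), Local computation with valuations from a commutative semigroup, *Annals of Mathematics and Artificial Intelligence*, **21**, 51-69.

Lauritzen, S. L. and Spiegelhalter, D. J. (1988), Local computations with probabilities on graphical structures and their application to expert systems, *Journal of the Royal Statistical Society*, series B, **50**, 157-224.

Maier, D. (1983), *The Theory of Relational Databases*, Computer Science Press.

Nuel, G. (2012), Tutorial on exact belief propagation in Bayesian networks: from messages to algorithms, arXiv:1201.4724.

Pearl, J. (1986), Fusion, propagation and structuring in belief networks, *Artificial Intelligence*, **29**, 241-288.

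Pouly, M. and Kohlas, J. (2011), *Generic Inference: A Unifying Theory for Automated Reasoning*, Wiley.

Shafer, G. (1976), *A Mathematical Theory of Evidence*, Princeton University Press.

Shafer, G. and Shenoy, P. P. (1988), Local computation in hypertrees, School of Business Working Paper No. 201, University of Kansas.

Shafer, G., Shenoy, P. P. and Mellouli, K. (1987), Propagating belief functions in qualitative Markov trees, *International Journal of Approximate Reasoning*, **1**, 349-400.

Shenoy, P. P. and Shafer, G. (1988), An axiomatic framework for Bayesian and belief-function propagation, *Proceedings of the Fourth Workshop on Uncertainty in Artificial Intelligence*, 307-314; arXiv:1304.2374.

Shenoy, P. P. and Shafer, G. (1990), Axioms for probability and belief-function propagation, *Uncertainty in Artificial Intelligence 4*, North-Holland, 169-198.

Tatikonda, S. C. and Jordan, M. I. (2002), Loopy belief propagation and Gibbs measures, *Proceedings of the Eighteenth Conference on Uncertainty in Artificial Intelligence*; arXiv:1301.0605.

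Zachary, S. (1983), Countable state space Markov random fields and Markov chains on trees, *Annals of Probability*, **11**, 894-903.
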